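\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper,margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Gc}{\Gamma^{\mathrm{c}}}
\newcommand{\Gs}{\Gamma^{\mathrm{s}}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{Norm-Constrained Networks: A Classification of the\\ Universal $\ell_p$ Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the exponents $p\in[1,\infty]$ for which neural networks whose weight matrices have $\ell_p$ operator norm at most one can approximate every $1$-Lipschitz map $\ell_p^d\to\ell_p^m$.
Universality is known for $p=2$, and for $p=\infty$ when sorting activations are allowed.
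We prove that it fails in every other case, however large the width and depth.
With arbitrary componentwise activations, it already fails for scalar functions of two variables.
For $p=1$, the product of norms that sorting networks need for scalar functions is $\Theta(\sqrt d)$ in the worst case.
For $1<p<\infty$, we give maps with $n$ inputs or outputs on which componentwise activations lose a factor $\Theta_p(n^{|1/p-1/2|})$ against sorting.
The proofs use an exact dual description of the smallest product of norms that suffices to approximate a given map.
\end{abstract}

\section{Introduction}
We study networks of the form
\begin{align}\label{eq:net}
N=A_L\circ\sigma_{L-1}\circ A_{L-1}\circ\dots\circ\sigma_1\circ A_1,
\qquad A_l(z)=W_lz+b_l,\qquad \prod_{l=1}^L\|W_l\|_p\le 1,
\end{align}
where $\|W\|_p$ is the $\ell_p\to\ell_p$ operator norm and the activations $\sigma_l$ are $1$-Lipschitz.
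Such a network is $1$-Lipschitz in $\ell_p$ by construction.
Constraints of this kind are used in certified robustness \cite{tsuzuku,zhang}, generative modeling \cite{miyato}, estimation of Wasserstein distances \cite{anil}, and regularization, where $p=1,2,\infty$ have all been employed \cite{gouk}.

The basic question is whether the class (\ref{eq:net}) is \emph{universal}, that is, dense in the $1$-Lipschitz maps.
Anil, Lucas and Grosse \cite{anil} proved universality for $p=\infty$ with sorting activations.
Neumayer, Goujon, Bohra and Unser \cite{neumayer} considered general $p$.
They proposed learnable splines, proved that no componentwise activation is more expressive, and left the universality of these networks open.
The case $p=2$ was recently answered positively by Goujon \cite{goujon} and by Murari, Furuya and Sch\"onlieb \cite{murari}.
To our knowledge, the question has remained open for every $p\notin\{2,\infty\}$, both for splines and for sorting.

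The Euclidean theorem also shows why a negative answer is hard to prove.
ReLU networks with $p=2$ cannot represent $|x|$ exactly, yet they approximate every $1$-Lipschitz map.
An obstruction must therefore survive arbitrarily many layers, each of which is almost lossless.

In this work we answer the question for every $p$ (Theorem~\ref{thm:main}):
\begin{align*}
\text{componentwise networks are universal}&\iff p=2,\\
\text{sorting networks are universal}&\iff p\in\{2,\infty\}.
\end{align*}
We also obtain two sharp quantitative results.
First, sorting networks in $\ell_1^d$ need a product of norms of order $\sqrt d$ for some scalar functions, and $\sqrt d$ always suffices.
In particular, there is a data set with robust radius $d/8$ on which the product of norms never certifies a radius above $1.1\sqrt d$ at all points (Theorem~\ref{thm:l1}).
Second, componentwise networks need a product of norms $\Theta_p(n^{|1/p-1/2|})$ for maps that sorting computes with product one (Theorem~\ref{thm:max}).
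Our counterexamples to universality are scalar except in one range.
For sorting networks with $1<p<2$ the counterexample has two outputs, and we do not decide whether one output is enough.

Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:related} discusses earlier work.
Section~\ref{sec:components} introduces our two tools, energies and duality.
Section~\ref{sec:main} applies them, and Section~\ref{sec:conclusion} lists the remaining questions.
The longer proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}
We write $\ell_p^d$ for $\R^d$ with the norm $\|\cdot\|_p$, and $p'$ for the conjugate exponent.
The pointwise maximum and minimum of two functions are $u\vee v$ and $u\wedge v$.

\begin{definition}
A \emph{componentwise network} is a finite composition of affine maps $z\mapsto Wz+b$ and maps $z\mapsto(\sigma_k(z_k))_k$, where each $\sigma_k\colon\R\to\R$ is an arbitrary $1$-Lipschitz function.
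A \emph{sorting network} may in addition use \emph{comparators}, which replace two coordinates by their maximum and minimum.
The \emph{bound} of a network is the product of $\|W\|_p$ over its affine maps.
\end{definition}

The first class contains ReLU and spline networks.
The second also contains MaxMin, GroupSort and FullSort networks, since sorting is a composition of comparators.
Width and depth are unrestricted.

\begin{definition}
For a Lipschitz map $F\colon\R^d\to\R^m$, let $\Gc_p(F)$ be the infimum of all $\gamma$ such that $F$ is a limit, uniformly on compact sets, of componentwise networks of bound at most $\gamma$.
Define $\Gs_p(F)$ in the same way with sorting networks.
A class is \emph{universal} for $p$ if the corresponding quantity is at most one for all $d,m$ and every $1$-Lipschitz $F\colon\ell_p^d\to\ell_p^m$.
\end{definition}

Clearly $\mathrm{Lip}(F)\le\Gs_p(F)\le\Gc_p(F)$.
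Targets are defined on all of $\R^d$, so none of our negative results comes from a failure of Lipschitz extension in $\ell_p$.

Let $X$ be a finite set. A function $P\colon\R^X\to\R$ is \emph{submodular} if
\[
P(u\vee v)+P(u\wedge v)\le P(u)+P(v)\qquad\text{for all }u,v\in\R^X .
\]
We write $\partial_x$ for the derivative with respect to $u(x)$, and use the following classical criterion.

\begin{lemma}[\cite{topkis}]\label{lem:topkis}
A $C^2$ function $P\colon\R^X\to\R$ is submodular if and only if $\partial_x\partial_yP\le0$ for all $x\ne y$.
\end{lemma}

\section{Related Work}\label{sec:related}
Limitations of norm-constrained ReLU networks were found in \cite{huster,anil,neumayer}.
For $p=\infty$, Zhang, Jiang, He and Wang \cite{zhang} showed that componentwise networks cannot approximate order statistics.
On the positive side, \cite{goujon,murari} prove that ReLU networks with $\|W_l\|_2\le1$ are dense, uniformly on compact sets, in the $1$-Lipschitz maps $\ell_2^d\to\ell_2^m$ for all $d,m$.
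Network sizes and depths are studied in \cite{gonzalez,depth}.
Table~\ref{tab} places our results next to the known ones.

Several of our tools come from other areas.
The duality in Theorem~\ref{thm:dual} is an analytic counterpart of the duality of Robere and Zuiddam \cite{robere} between amortized circuit complexity and formal complexity measures.
We borrow from it the idea of reusing a catalyst.
Seminorms that satisfy condition (E2) below belong to the theory of subspaces of quotients of $L_p$ \cite{kwapien,hernandez}, and Lemma~\ref{lem:linear} is a finite-dimensional form of the duality found there.
Contraction and lattice inequalities are standard for nonlinear Dirichlet forms; see \cite{brigati} for a relative of Lemma~\ref{lem:contractive}.
Theorem~\ref{thm:upper} uses the interpolation proof of the Sudakov--Fernique inequality \cite{chatterjee}.
Theorem~\ref{thm:l1} uses standard facts on Reed--Muller codes \cite{macwilliams}.

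\begin{table}[t]
\caption{Known and new results on the class (\ref{eq:net}).}\label{tab}
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
References & Activations & Exponent & Result\\ \hline
\cite{anil} & sorting & $p=\infty$ & universal\\ \hline
\cite{zhang} & componentwise & $p=\infty$ & not universal\\ \hline
\cite{goujon,murari} & both & $p=2$ & universal\\ \hline
Theorem~\ref{thm:max} & componentwise & $1<p<\infty$ & explicit gap $\Theta_p(n^{|1/p-1/2|})$\\ \hline
Theorem~\ref{thm:plane} & componentwise & $p\notin\{2,\infty\}$ & fails for $\R^2\to\R$\\ \hline
Theorem~\ref{thm:small} & sorting & $1<p<2$ & fails for $\R^2\to\R^2$\\ \hline
Theorem~\ref{thm:large} & sorting & $2<p<\infty$ & fails for $\R^4\to\R$\\ \hline
Theorems~\ref{thm:upper}, \ref{thm:l1} & sorting & $p=1$ & worst scalar gap $\Theta(\sqrt d)$\\ \hline
\end{tabular}
\end{center}
\end{table}

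\section{Proof Components}\label{sec:components}
Throughout this section $1\le p<\infty$.
We restrict a network to a finite set $X\subset\R^d$, so that each neuron becomes an element of $\R^X$.
We then look for a cost per neuron whose total cannot grow from one layer to the next.

\subsection{Energies}
\begin{definition}
An \emph{energy} on $X$ is a function $P\colon\R^X\to[0,\infty)$ such that
\begin{itemize}
\item[(E1)] $P(u+c)=P(u)$ for every constant $c$;
\item[(E2)] $\sum_kP\big(\sum_iW_{ki}u_i\big)\le\|W\|_p^p\sum_iP(u_i)$ for all matrices $W$ and all $u_i\in\R^X$.
\end{itemize}
It is \emph{contractive} if $P(\sigma\circ u)\le P(u)$ for all $u$ and all $1$-Lipschitz $\sigma\colon\R\to\R$.
\end{definition}

For a tuple $U=(u_1,\dots,u_n)$ we put $P(U)=\sum_iP(u_i)$.
Thus $P(F)$ is a sum over the components of $F|_X$, and $P(\id)$ is a sum over the coordinate functions $x_1,\dots,x_d$.

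Condition (E2) with $1\times1$ matrices gives $P(\lambda u)=|\lambda|^pP(u)$.
Applying the row $((1-\tau)^{1/p'},\tau^{1/p'})$ to $((1-\tau)^{1/p}u,\tau^{1/p}v)$ shows that $P$ is convex.
Hence $P^{1/p}$ is a seminorm and $P$ is continuous.
The next two lemmas are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:examples}
Condition (E2) holds for the following functions, and for their nonnegative combinations and integrals:
\begin{itemize}
\item[(i)] $|\ell(u)|^p$, where $\ell$ is a linear functional;
\item[(ii)] $\|Du\|_2^p$, where $D$ is a linear map;
\item[(iii)] $\inf_w\sum_j|\ell_j(u,w)|^p$, where the $\ell_j$ are linear functionals of $(u,w)$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:contractive}
Every submodular energy is contractive.
\end{lemma}

\subsection{Duality}
Energies give lower bounds on the product of norms, and there is no other obstruction.

\begin{thm}\label{thm:dual}
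Let $F\colon\R^d\to\R^m$ be Lipschitz and $\gamma>0$. Then $\Gc_p(F)\le\gamma$ if and only if
\begin{align}\label{eq:dual}
P(F)\le\gamma^p\,P(\id)
\end{align}
for every finite $X\subset\R^d$ and every contractive energy $P$ on $X$.
The same holds for $\Gs_p(F)$ with submodular energies.
\end{thm}

\begin{proof}[Proof of necessity]
Follow $P(z)$, where $z$ is the tuple of neurons in the current layer.
An affine map multiplies it by at most $\|W\|_p^p$, by (E1) and (E2).
A componentwise layer does not increase it if $P$ is contractive.
If $P$ is submodular, then neither a comparator nor, by Lemma~\ref{lem:contractive}, a componentwise layer increases it.
So (\ref{eq:dual}) holds for every network of bound $\gamma$.
It passes to limits because $P$ is continuous.
\end{proof}

Sufficiency is proved in Appendix~\ref{app:dual}. It is needed only for Theorem~\ref{thm:upper}.

\section{Methodology}\label{sec:main}
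We begin with componentwise networks.
We then treat sorting networks for $1<p<\infty$, where the ranges $p<2$ and $p>2$ need different energies.
Finally we determine the order of the gap for $p=1$ and collect the classification.

\subsection{Componentwise Networks}
Let $M_n(x)=\max_{i\le n}x_i$.
Let $S_n\colon\R\to\R^n$ be the staircase whose $j$-th component is $((t-j+1)\vee0)\wedge1$.
Both are sorting networks of bound one: for $S_n$, compare the input successively with the constants $0,1,\dots,n$.

\begin{thm}\label{thm:max}
We have
\begin{align*}
n^{1/2-1/p}&\le\Gc_p(M_n)\le\sqrt{p-1}\;n^{1/2-1/p}&&(2<p<\infty),\\
n^{1/p-1/2}&\le\Gc_p(S_n)\le\sqrt{p'-1}\;n^{1/p-1/2}&&(1<p<2).
\end{align*}
\end{thm}

\begin{proof}
If $Du$ lists the increments of $u$ along the edges of a graph, then $P(u)=\|Du\|_2^p$ is a contractive energy.
For the star with center $0$ and leaves $e_1,\dots,e_n$, we get $P(\id)=n$ and $P(M_n)=n^{p/2}$.
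For the path $0,1,\dots,n$, we get $P(\id)=n^{p/2}$ and $P(S_n)=n$.
Theorem~\ref{thm:dual} gives both lower bounds.

For $p>2$, put $1/q=1/2-1/p$ and
\[
s_j=\big(1+(j-1)(p-1)^{q/2}\big)^{1/q}\le\sqrt{p-1}\,j^{1/q},
\qquad
W_j=\frac{2^{-1/p}}{s_{j+1}}\begin{pmatrix}s_j&1\\ s_j&-1\end{pmatrix}.
\]
Bonami's two-point inequality \cite{bonami} states that $\big(\frac12|a+b|^p+\frac12|a-b|^p\big)^{2/p}\le a^2+(p-1)b^2$.
With H\"older's inequality it gives $\|W_j\|_p\le1$.
Apply $W_j$ to $(M_j/s_j,\,x_{j+1})$, take the absolute value of the second coordinate, and apply the norm-one row $2^{-1/p'}(1,1)$.
The result is $M_{j+1}/s_{j+1}$.
Hence $M_n$ is a network of bound at most $s_n$.

For $p<2$, define $s_j$ and $W_j$ with $p'$ in place of $p$, so that $\|W_j^{\top}\|_p\le1$.
A neuron $w=s_{j+1}v$ can be mapped to $2^{-1/p}(w,|w|)$ with bound one, and then by $W_j^\top$ to $(s_j(v\vee0),\,v\wedge0)$.
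Start from $s_n(t\vee0)$ and apply this for $j=n-1,\dots,1$, subtracting one from $v$ before each step.
This splits off the first $n-1$ components of $S_n$ up to constants.
Clipping the remaining neuron gives the last one.
\end{proof}

For $p<2$ this example is vector-valued.
To obtain a scalar one, we use that $\|Du\|_2^p$ still satisfies (E2) after a small quartic perturbation when $p\ne2$.

\begin{thm}\label{thm:plane}
For $1\le p<\infty$ with $p\ne2$, there is a $1$-Lipschitz $f\colon\ell_p^2\to\R$ with $\Gc_p(f)>1$.
\end{thm}

The proof uses five points and is given in Appendix~\ref{app:plane}.

\subsection{Sorting Networks for $1<p<\infty$}
The energies used so far are not submodular in general, so sorting needs new ones.
For $p<2$ the target is a small nonlinear shear followed by a Hadamard matrix:
\[
F_\epsilon(x)=2^{-1/p}\big(x_1-\epsilon|x_2|+x_2,\;\;x_1-\epsilon|x_2|-x_2\big).
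\]

\begin{thm}\label{thm:small}
Let $1<p<2$. As $\epsilon\downarrow0$,
\[
\mathrm{Lip}(F_\epsilon)^p\le1+O(\epsilon^2),
\qquad
\Gs_p(F_\epsilon)^p\ge1+\big(p(p-1)-o(1)\big)\epsilon^{3-p}.
\]
Hence $F=F_\epsilon/\mathrm{Lip}(F_\epsilon)$ is $1$-Lipschitz and has $\Gs_p(F)>1$ when $\epsilon$ is small.
\end{thm}

For $p>2$ we use the fact that the pairing $(\xi,\xi')\mapsto\inner{\nabla\|\xi\|_p}{\xi'}$ on unit vectors is not symmetric.
The proof turns its antisymmetric part into a violation of (\ref{eq:dual}).
The resulting target is very simple.

\begin{thm}\label{thm:large}
Let $2<p<\infty$. There are $b_1,b_2\in\R^4$ such that the $1$-Lipschitz function $f(x)=\min\{\|x-b_1\|_p,\|x-b_2\|_p\}$ has $\Gs_p(f)>1$.
\end{thm}

In a fixed dimension, the loss of sorting networks on scalar functions is nevertheless bounded.

\begin{thm}\label{thm:upper}
For $1\le p<\infty$, every $1$-Lipschitz $f\colon\ell_p^d\to\R$ has $\Gs_p(f)\le d^{|1/p-1/2|}$.
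\end{thm}

These three theorems are proved in Appendices~\ref{app:small}, \ref{app:large} and~\ref{app:upper}.

\subsection{Sorting Networks for $p=1$}
For $p=1$ the bound of Theorem~\ref{thm:upper} has the right order.
The energy that shows this comes from the rank function of a Reed--Muller code (Appendix~\ref{app:l1}).

\begin{thm}\label{thm:l1}
For $d\ge126$ there are sets $A,B\subset\{0,1\}^d$ at $\ell_1$ distance at least $d/4$ with the following property.
If a sorting network $N$ of $\ell_1$ bound at most one satisfies $N\ge\rho$ on $A$ and $N\le-\rho$ on $B$, then $\rho\le1.1\sqrt d$.
Moreover, for every $d\ge1$,
\[
\frac{\sqrt d}{12}\le\sup\big\{\Gs_1(f): f\colon\ell_1^d\to\R\text{ is $1$-Lipschitz}\big\}\le\sqrt d .
\]
\end{thm}

We can now state the classification.

\begin{thm}\label{thm:main}
Let $1\le p\le\infty$. Componentwise networks are universal if and only if $p=2$.
Sorting networks are universal if and only if $p\in\{2,\infty\}$.
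\end{thm}

\begin{proof}
For finite $p\ne2$, both classes fail by Theorems~\ref{thm:plane}, \ref{thm:small}, \ref{thm:large} and~\ref{thm:l1}.
For $p=2$, both contain the ReLU networks, which are universal \cite{goujon,murari}.

The case $p=\infty$ is known \cite{anil,zhang}, and we recall why.
Copying a neuron has norm one in $\ell_\infty$.
So for finite $X$, the map with components $\min_{y\in X}\{F_k(y)+\|x-y\|_\infty\}$ is a sorting network of bound one.
It agrees on $X$ with the $1$-Lipschitz map $F$, which gives universality.
For componentwise networks, take the star $D$ from the proof of Theorem~\ref{thm:max}.
The quantity $\max_k\|Dz_k\|_2$ grows by at most a factor $\|W\|_\infty$ in an affine layer and does not grow in a componentwise layer.
Thus $\Gc_\infty(M_2)\ge\sqrt2$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have shown that the known universality theorems for $\ell_p$-constrained networks cover all the cases in which universality holds.
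In the other cases, the loss for finite $p$ is described exactly by energies on finite sets.
Two questions remain.
We do not know whether sorting networks approximate all \emph{scalar} $1$-Lipschitz functions when $1<p<2$.
We also do not know how their worst-case loss depends on the dimension for $p\notin\{1,2,\infty\}$.
Theorem~\ref{thm:dual} reduces both to inequalities for submodular energies.

\begin{thebibliography}{99}
\bibitem{anil} C.~Anil, J.~Lucas and R.~Grosse. Sorting out Lipschitz function approximation. \emph{ICML}, 2019.
\bibitem{bonami} A.~Bonami. \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Ann. Inst. Fourier}, 20, 1970.
\bibitem{brigati} G.~Brigati and I.~Hartarsky. The normal contraction property for non-bilinear Dirichlet forms. \emph{Potential Analysis}, 2024.
\bibitem{chatterjee} S.~Chatterjee. An error bound in the Sudakov--Fernique inequality. Preprint, 2005.
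\bibitem{depth} Depth bounds for 1-Lipschitz neural networks. arXiv:2612.49038.
\bibitem{gonzalez} A.~Gonz\'alez-Sanz, L.~Kunkel and S.~Langer. Approximation and estimation with Lipschitz-constrained GroupSort2 networks. arXiv:2611.39763, 2026.
\bibitem{goujon} A.~Goujon. Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762, 2026.
\bibitem{gouk} H.~Gouk, E.~Frank, B.~Pfahringer and M.~Cree. Regularisation of neural networks by enforcing Lipschitz continuity. \emph{Machine Learning}, 110, 2021.
\bibitem{hernandez} R.~Hernandez. Espaces $L^p$, factorisation et produits tensoriels dans les espaces de Banach. \emph{C. R. Acad. Sci. Paris}, 296, 1983.
\bibitem{huster} T.~Huster, C.-Y.~J. Chiang and R.~Chadha. Limitations of the Lipschitz constant as a defense against adversarial examples. \emph{ECML PKDD Workshops}, 2018.
\bibitem{kwapien} S.~Kwapie\'n. On operators factorizable through $L_p$ space. \emph{M\'em. Soc. Math. France}, 31--32, 1972.
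\bibitem{lovasz} L.~Lov\'asz. Submodular functions and convexity. In \emph{Mathematical Programming: The State of the Art}, Springer, 1983.
\bibitem{macwilliams} F.~J. MacWilliams and N.~J.~A. Sloane. \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.
\bibitem{miyato} T.~Miyato, T.~Kataoka, M.~Koyama and Y.~Yoshida. Spectral normalization for generative adversarial networks. \emph{ICLR}, 2018.
\bibitem{murari} D.~Murari, T.~Furuya and C.-B. Sch\"onlieb. Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560, 2026.
\bibitem{neumayer} S.~Neumayer, A.~Goujon, P.~Bohra and M.~Unser. Approximation of Lipschitz functions using deep spline neural networks. \emph{SIAM J. Math. Data Sci.}, 5, 2023.
\bibitem{robere} R.~Robere and J.~Zuiddam. Amortized circuit complexity, formal complexity measures, and catalytic algorithms. \emph{FOCS}, 2021.
\bibitem{topkis} D.~M. Topkis. Minimizing a submodular function on a lattice. \emph{Operations Research}, 26, 1978.
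\bibitem{tsuzuku} Y.~Tsuzuku, I.~Sato and M.~Sugiyama. Lipschitz-margin training: scalable certification of perturbation invariance for deep neural networks. \emph{NeurIPS}, 2018.
\bibitem{zhang} B.~Zhang, D.~Jiang, D.~He and L.~Wang. Rethinking Lipschitz neural networks and certified robustness: a Boolean function perspective. \emph{NeurIPS}, 2022.
\end{thebibliography}

\newpage
\appendix

\section{Technical Lemmas}\label{app:lemmas}
In the Appendix, $Z$ is a standard Gaussian variable, $c_p=\E|Z|^p$, and $g$ is a standard Gaussian vector.

\begin{proof}[Proof of Lemma~\ref{lem:examples}]
Condition (E2) is linear in $P$, so it is preserved by nonnegative combinations and integrals.
For (i), it is the definition of $\|W\|_p$ applied to the vector $(\ell(u_i))_i$.
For (ii), write $\|Du\|_2^p=c_p^{-1}\E|\inner{g}{Du}|^p$.
For (iii), choose any $w_i$ for $u_i$, and use $\sum_iW_{ki}w_i$ for $\sum_iW_{ki}u_i$.
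Apply (i) to each $\ell_j$, and then take the infimum over the $w_i$.
\end{proof}

Let $P$ be a submodular energy, and let $\tilde P$ be its convolution with a smooth, even, compactly supported probability density.
Translations commute with $\vee$ and $\wedge$.
Hence $\tilde P$ is smooth, even and submodular, and satisfies (E1).
Its derivatives grow at most polynomially.
By (E1) the rows of its Hessian sum to zero, so Lemma~\ref{lem:topkis} gives
\begin{align}\label{eq:hess}
\nabla^2\tilde P(u)[v,w]=\sum_{\{x,y\}}c_{xy}(u)\,(v(x)-v(y))(w(x)-w(y)),
\qquad c_{xy}=-\partial_x\partial_y\tilde P\ge0 .
\end{align}
As the support of the density shrinks, $\tilde P\to P$ pointwise under a common polynomial bound.
It therefore suffices to prove the next two statements for $\tilde P$.

\begin{proof}[Proof of Lemma~\ref{lem:contractive}]
Put $v=(u+\sigma\circ u)/2$ and $w=(u-\sigma\circ u)/2$.
Both are nondecreasing functions of $u$, so their increments never have opposite signs.
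By (\ref{eq:hess}), the function $\phi(\alpha,\beta)=\tilde P(\alpha v+\beta w)$ has $\phi_{\alpha\beta}\ge0$.
Integrating over $[-1,1]^2$ gives
\[
\phi(1,1)+\phi(-1,-1)\ge\phi(1,-1)+\phi(-1,1).
\]
Since $\tilde P$ is even, this reads $\tilde P(u)\ge\tilde P(\sigma\circ u)$.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $P$ be a submodular energy.
Let $G,G'$ be centered Gaussian vectors in $\R^X$ such that, for all $x,y$,
\[
\Delta_{xy}:=\E(G(x)-G(y))^2-\E(G'(x)-G'(y))^2\ge0 .
\]
Then $\E P(G')\le\E P(G)$.
\end{lemma}

\begin{proof}
Take $G,G'$ independent and put $G_t=\sqrt t\,G+\sqrt{1-t}\,G'$.
Gaussian integration by parts and (\ref{eq:hess}) give, for $0<t<1$,
\[
\frac{d}{dt}\E\tilde P(G_t)=\frac12\sum_{\{x,y\}}\Delta_{xy}\,\E c_{xy}(G_t)\ge0.\qedhere
\]
\end{proof}

Let $V$ be the quotient of $\R^X$ by the constants. By (E1), energies are functions on $V$.

\begin{lemma}\label{lem:linear}
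Let $U=(u_i)$ and $Y=(y_k)$ be finite tuples in $V$, and suppose that $U$ spans $V$.
If $P(Y)\le P(U)$ for every energy $P$, then $Y=WU$ for a matrix with $\|W\|_p\le1$.
\end{lemma}

\begin{proof}
The set $\{WU:\|W\|_p\le1\}$ is compact and convex, and contains zero.
If it does not contain $Y$, there are linear functionals $\mu_k$ on $V$ with
\[
\sum_k\mu_k(y_k)>1\ge\sum_{k,i}W_{ki}\,\mu_k(u_i)\qquad\text{whenever }\|W\|_p\le1 .
\]
Recall that $\|W\|_p$ is the maximum of $\alpha^\top W\beta$ over $\|\alpha\|_{p'}\le1$ and $\|\beta\|_p\le1$.
By the bipolar theorem, $\mu_k(u_i)=\sum_j\lambda_j\alpha^j_k\beta^j_i$ for finitely many such pairs $(\alpha^j,\beta^j)$ and positive weights $\lambda_j$ of sum one.
Define
\[
P(u)=\min\Big\{\sum_j\lambda_j|t_j|^p:\ \mu_k(u)=\sum_j\lambda_jt_j\alpha^j_k\ \text{ for all }k\Big\}.
\]
The choice $t_j=\beta_i^j$ is feasible for $u_i$.
Hence $P(U)\le1$, and $P$ is finite on $V$ because $U$ spans.
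The constraints are linear in $(u,t)$, so the argument for Lemma~\ref{lem:examples}(iii) shows that $P$ is an energy.
Let $t^k$ attain $P(y_k)$. H\"older's and Jensen's inequalities give
\[
\sum_k\mu_k(y_k)=\sum_j\lambda_j\sum_kt^k_j\alpha^j_k
\le\sum_j\lambda_j\Big(\sum_k|t_j^k|^p\Big)^{1/p}\le P(Y)^{1/p}\le P(U)^{1/p}\le1,
\]
which is a contradiction.
\end{proof}

For $p>2$ the second derivative of $|s|^p$ vanishes at zero.
The last lemma removes this degeneracy at an arbitrarily small cost.

\begin{lemma}\label{lem:beta}
Let $p>2$ and $M,\delta>0$. For all large $K$, the function
\[
\beta(s,v)=K|s|^p+\min_{w\in\R}\big\{K|s+w|^p+K|s-w|^p+\delta|v-w|^p\big\}
\]
is $C^2$ on $\R^2$ and satisfies
\begin{gather}
0\le\beta(s,v)-3K|s|^p\le\delta|v|^p,\label{eq:beta0}\\
\beta_{ss}\ge M(|s|+|v|)^{p-2},\qquad |\beta_{sv}|,\,|\beta_{vv}|\le p^2\delta|v|^{p-2}.\label{eq:beta2}
\end{gather}
\end{lemma}

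\begin{proof}
Convexity gives the lower bound in (\ref{eq:beta0}), and the choice $w=0$ gives the upper bound.
The minimizer $w$ is unique.
It lies between $0$ and $v$, because $|s+w|^p+|s-w|^p$ increases with $|w|$.
At the minimizer put
\[
\alpha_\pm=K|s\pm w|^{p-2},\qquad \alpha_0=\delta|v-w|^{p-2},\qquad S=\alpha_++\alpha_-+\alpha_0 .
\]
If $(s,v)\ne0$, then $S>0$.
By the implicit function theorem $w$ is then $C^1$, and by the envelope theorem $\beta$ is $C^2$.
It is also $C^2$ at the origin, since it is homogeneous of degree $p>2$.
Its Hessian is a Schur complement:
\begin{gather*}
\frac{\beta_{ss}}{p(p-1)}=K|s|^{p-2}+\alpha_++\alpha_--\frac{(\alpha_+-\alpha_-)^2}{S},\\
\frac{\beta_{sv}}{p(p-1)}=\frac{\alpha_0(\alpha_+-\alpha_-)}{S},\qquad
\frac{\beta_{vv}}{p(p-1)}=\frac{\alpha_0(\alpha_++\alpha_-)}{S}.
\end{gather*}
The bounds on $\beta_{sv}$ and $\beta_{vv}$ follow from $\alpha_0\le\delta|v|^{p-2}$.
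With $\tau=|s|+|w|$, we have
\[
\beta_{ss}\ge K|s|^{p-2}+\min\{\alpha_+,\alpha_-\}
=K|s|^{p-2}+K\big||w|-|s|\big|^{p-2}\ge K(\tau/3)^{p-2}.
\]
Stationarity in $w$ gives $\delta|v-w|^{p-1}\le2K\tau^{p-1}$, and so $|s|+|v|\le\tau\big(1+(2K/\delta)^{1/(p-1)}\big)$. Therefore
\[
\beta_{ss}\ge K\,3^{2-p}\big(1+(2K/\delta)^{1/(p-1)}\big)^{2-p}(|s|+|v|)^{p-2}.
\]
The coefficient grows like $K^{1/(p-1)}$, so it exceeds $M$ for large $K$.
\end{proof}

\section{Proof of Theorem~\ref{thm:dual}}\label{app:dual}
\begin{proof}[Proof of sufficiency]
Fix one of the two classes.
Call an energy \emph{admissible} if it is contractive (for the first class) or submodular (for the second).
By scaling, assume $\gamma=1$.
We show that for every finite $X$ with $|X|\ge2$, networks of bound arbitrarily close to one agree with $F$ on $X$.
Taking finer nets of larger balls then gives the theorem, since $F$ and these networks are uniformly Lipschitz.

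For finite tuples in $V$, write $U\to U'$ if some network of bound at most one maps $U(x)$ to $U'(x)$ for all $x\in X$.
Biases make this independent of the chosen representatives.
If $\sigma$ is an allowed activation, so is $\lambda\sigma(\cdot/\lambda)$ for $\lambda>0$.
Hence the relation is preserved when both sides are multiplied by $\lambda$, and hidden layers can be rescaled so that each matrix has norm at most one.
Such a network can act on one block of coordinates while the others are left unchanged.
So the relation is transitive and is preserved by concatenating tuples.
We also use two simple facts.
\begin{itemize}
\item[(a)] A tuple $U$ can be split into $n$ copies of $n^{-1/p}U$, and these can be merged back into $U$, by linear maps of norm one.
\item[(b)] For every tuple $U$ there is $C_U$ with $C_U\,\id\to U$. Indeed, some linear functional is injective on $X$, and each entry of $U$ is a Lipschitz function of it.
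\end{itemize}

Fix a basis $B$ of $V$ and $\epsilon>0$.
Let $\mathcal K$ be the set of \emph{all} energies with $P(B)=1$.
It is convex, closed under pointwise limits, and pointwise bounded by (E2).
Hence it is compact in the topology of pointwise convergence.
For each $P\in\mathcal K$ there is a pair $U\to U'$ such that
\begin{align}\label{eq:catalyst}
P(\id)+\epsilon-P(F)+P(U')-P(U)>0 .
\end{align}
If $P$ is admissible, take $U=U'$ and use (\ref{eq:dual}).
Otherwise some activation or comparator gives $P(U')>P(U)$, and we multiply this pair by a large scalar.

By compactness, finitely many pairs $U_j\to U'_j$ suffice for all of $\mathcal K$.
The vectors of the corresponding left sides of (\ref{eq:catalyst}) form a compact convex set that misses the nonpositive orthant.
By separation, there are weights $\lambda_j\ge0$ of sum one for which the weighted sum is positive on $\mathcal K$.
Concatenating the pairs $\lambda_j^{1/p}U_j\to\lambda_j^{1/p}U_j'$ gives a single pair $U\to U'$ that satisfies (\ref{eq:catalyst}) on all of $\mathcal K$.

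Every nonzero energy is a multiple of an element of $\mathcal K$.
Thus $P(F,U)\le P(\id,\epsilon^{1/p}B,U')$ for every energy, and Lemma~\ref{lem:linear} gives
\[
(\id,\epsilon^{1/p}B,U)\to(\id,\epsilon^{1/p}B,U')\to(F,U).
\]
The tuple $U$ is returned, so it can be reused.
One copy of $U$ therefore turns $n$ copies of $(\id,\epsilon^{1/p}B)$ into $n$ copies of $F$.
Multiplying by $n^{-1/p}$ and using (a), we obtain
\[
(\id,\ \epsilon^{1/p}B,\ n^{-1/p}U)\to F .
\]
Put $\lambda^p=1+\epsilon C_B^p+C_U^p/n$.
Splitting $\lambda\,\id$ isometrically into three multiples of $\id$ and using (b) gives $\lambda\,\id\to F$.
So a network of bound at most $\lambda$ agrees with $F$ on $X$.
Choosing $\epsilon$ small and then $n$ large makes $\lambda$ arbitrarily close to one.
\end{proof}

\section{Proof of Theorem~\ref{thm:plane}}\label{app:plane}
\begin{proof}
Let $X$ consist of the points
\[
o=(0,0),\quad a=(1,1),\quad b=(2,2),\quad y_1=(2,-2),\quad y_2=(-2,2),
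\]
and let $f_0$ take the values $0,1,0,2,2$ at them, in this order.
One checks that $|f_0(x)-f_0(y)|\le\frac12\|x-y\|_1$ on $X$, and $\frac12\|\cdot\|_1\le2^{-1/p}\|\cdot\|_p$ on $\R^2$.
Hence $2^{1/p}f_0$ has the $1$-Lipschitz extension $f(x)=\min_{y\in X}\{2^{1/p}f_0(y)+\|x-y\|_p\}$.

For $u\in\R^X$ put
\begin{gather*}
Du=\big(u(a)-u(o),\ u(b)-u(a),\ u(y_1)-u(o),\ u(y_2)-u(o)\big),\\
R(u)=\|Du\|_2,\qquad Q(u)=(u(b)-u(y_1))^2\,(u(b)-u(y_2))^2 .
\end{gather*}
Then $Q(u)=\inner{v_1}{Du}^2\inner{v_2}{Du}^2$ with $v_1=(1,1,-1,0)$ and $v_2=(1,1,0,-1)$.
In particular $Q\le9R^4$. Define
\[
P=\Phi(R,Q),\qquad\Phi(R,Q)=R^p+\kappa R^{p-4}Q,
\]
with $P=0$ when $R=0$.
We show that $P$ is a contractive energy for small $\kappa>0$. Condition (E1) is clear.

\emph{Condition (E2).}
Let $h(t)=\E|Z+t|^p$.
This function is smooth, and the identity $\E|Z|^{p+2}=(p+1)\E|Z|^p$ gives
\[
h^{(4)}(0)=\E\big[|Z|^p(Z^4-6Z^2+3)\big]=p(p-2)c_p\ne0 .
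\]
For $w\in\R^4\setminus\{0\}$ and $v=\alpha v_1+\alpha'v_2$, a Gaussian change of mean gives
\[
\E\Big[|\inner gw|^p\,e^{\inner gv-\|v\|_2^2/2}\Big]=\|w\|_2^p\;h\big(\inner vw/\|w\|_2\big).
\]
Apply $\partial_\alpha^2\partial_{\alpha'}^2$ at zero.
For a polynomial $H$ that does not depend on $w$, we get
\[
\E\big[|\inner gw|^pH(g)\big]=p(p-2)c_p\,\|w\|_2^{p-4}\inner{v_1}w^2\inner{v_2}w^2 .
\]
Integrating out $\|g\|_2$ yields
\[
R(u)^{p-4}Q(u)=\int_{S^3}|\inner\theta{Du}|^p\,\psi(\theta)\,d\theta
\]
with $\psi$ bounded.
The function $R^p$ has the same form with a positive constant in place of $\psi$.
For small $\kappa$, the density that represents $P$ is therefore nonnegative, and Lemma~\ref{lem:examples} gives (E2).

\emph{Contractivity.}
Assume also $\kappa\le1/27$.
Let $R',Q'$ be the values of $R,Q$ at $\sigma\circ u$, so that $R'\le R$ and $Q'\le Q$.
We may assume $R'>0$.
For $t\ge R'$ we have $Q'\le9t^4$, and hence
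\[
\partial_t\Phi(t,Q')=t^{p-1}\big(p+\kappa(p-4)Q'/t^4\big)\ge t^{p-1}(1-27\kappa)\ge0 .
\]
Thus $\Phi(R',Q')\le\Phi(R,Q')\le\Phi(R,Q)$.

\emph{Evaluation.}
Each of $x_1,x_2,f_0$ has $R^2=10$.
Moreover $Q(x_1)=Q(x_2)=0$, while $Q(f_0)=16$. So
\[
P(f)=2P(f_0)=(1+0.16\,\kappa)\,P(\id),
\]
and Theorem~\ref{thm:dual} gives $\Gc_p(f)>1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:small}}\label{app:small}
\begin{proof}
\emph{The Lipschitz constant.}
Put $c=2^{2/p}-2>0$.
Since $p<2$, the function $s\mapsto(1+s^{p/2})^{2/p}$ is concave, so it lies above its chord on $[0,1]$.
By homogeneity, for $a,b\ge0$,
\[
\|(a,b)\|_p^2\ge a^2+b^2+c\min\{a,b\}^2 .
\]
Let $a=|x_1-x_1'|$ and $b=|x_2-x_2'|$. The power mean inequality gives
\[
\|F_\epsilon(x)-F_\epsilon(x')\|_p^2\le(a+\epsilon b)^2+b^2 .
\]
Since $2\epsilon ab\le c\min\{a,b\}^2+c^{-1}\epsilon^2\max\{a,b\}^2$, we obtain $\mathrm{Lip}(F_\epsilon)^2\le1+(1+c^{-1})\epsilon^2$.

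\emph{The energy.}
Let $X=\{z,y_+,y_-\}$ with $z=(1,0)$ and $y_\pm=(0,\pm1)$. For $u\in\R^X$ put
\[
s=u(z)-\tfrac12\big(u(y_+)+u(y_-)\big),\qquad t=\tfrac12\big(u(y_+)-u(y_-)\big),
\]
and define
\[
P(u)=(s^2+\epsilon^2t^2)^{p/2}+K|t|^p,\qquad K=\frac{\epsilon^{p-2}}{p-1}.
\]
This is an energy by Lemma~\ref{lem:examples}.
To prove submodularity, replace $t^2$ by $t^2+\tau$ in both terms and call the resulting smooth function $\Psi$.
It is enough to show that $\Psi$ is submodular, and then let $\tau\downarrow0$.
We have
\[
\partial_z\partial_{y_\pm}\Psi=-\tfrac12(\Psi_{ss}\mp\Psi_{st}),\qquad
\partial_{y_+}\partial_{y_-}\Psi=\tfrac14(\Psi_{ss}-\Psi_{tt}).
\]
With $R^2=s^2+\epsilon^2(t^2+\tau)$,
\[
\Psi_{ss}=pR^{p-4}\big((p-1)s^2+\epsilon^2(t^2+\tau)\big),\qquad
|\Psi_{st}|=p(2-p)\epsilon^2|st|\,R^{p-4}.
\]
By the AM--GM inequality, $|\Psi_{st}|\le\Psi_{ss}$ whenever $\epsilon\le2\sqrt{p-1}$.
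The first term of $\Psi$ is convex, so
\[
\Psi_{tt}\ge Kp(p-1)(t^2+\tau)^{p/2-1}=p\big(\epsilon^2(t^2+\tau)\big)^{p/2-1}\ge pR^{p-2}\ge\Psi_{ss}.
\]
Lemma~\ref{lem:topkis} now shows that $\Psi$ is submodular.

\emph{Evaluation.}
The functions $x_1$ and $x_2$ have $(s,t)=(1,0)$ and $(0,1)$.
The two components of $F_\epsilon$ have $(s,t)=2^{-1/p}(1+\epsilon,\pm1)$.
By Theorem~\ref{thm:dual},
\[
\Gs_p(F_\epsilon)^p\ge\frac{P(F_\epsilon)}{P(\id)}\ge\frac{1+p\epsilon+K}{1+\epsilon^p+K}
=1+\big(p(p-1)-o(1)\big)\epsilon^{3-p}.
\]
Since $3-p<2$, this exceeds $\mathrm{Lip}(F_\epsilon)^p$ for small $\epsilon$.
\end{proof}

\section{Proof of Theorem~\ref{thm:large}}\label{app:large}
\begin{proof}
We first find an energy on four points that violates (\ref{eq:dual}) with $\gamma=1$.
We then make it submodular without losing the violation.

\emph{The points.}
Put $r=2^{-1/p}$, $\xi=(r,r)$, $\xi'=(0,1)$ and $h(\alpha)=\|\alpha\xi+(1-\alpha)\xi'\|_p^p$.
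Then $h(0)=h(1)=1$ and $h(1/2)<1$. Since $p>2$,
\[
h'(0)+h'(1)=p(r-1)+p(1-r^{p-1})=p(r-r^{p-1})>0 .
\]
So we can fix $\theta\in(0,1)$ with
\[
\eta:=2-h(1-\theta)-h(-\theta)>0 .
\]
Let $n$ be a large parameter, to be chosen last. Choose $\omega>0$ such that
\[
n\big(|1+\omega|^p+|1-\omega|^p-2\big)=1-h(1/2).
\]
The bracket is at least $2(1+\omega^2)^{p/2}-2\ge p\omega^2$, so $\omega^2\le1/n$.
With $\lambda=n^{1/p}$, $e=(1,1)$ and $e'=(1,-1)$, let $X\subset\R^2\times\R^2$ consist of
\[
a_1=(\xi,\lambda e),\quad
a_2=\Big(\frac{\xi+\xi'}2,\ \lambda(e-\omega e')\Big),\quad
b_1=0,\quad
b_2=\Big(\frac{\xi-\xi'}2,\ -\lambda\omega e'\Big).
\]
Then $a_2-b_2=(\xi',\lambda e)$ and $a_1-b_2=\big(\frac{\xi+\xi'}2,\lambda(e+\omega e')\big)$.
Hence $\|a_i-b_j\|_p^p=1+2n$ for all $i,j$.
So $f(a_i)=(1+2n)^{1/p}$ and $f(b_j)=0$.

For $u\in\R^X$ put
\[
t_{ij}=u(a_i)-u(b_j),\qquad y=t_{12}-t_{21},\qquad z=t_{11}-t_{22}.
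\]
For an energy $P$, write $\Lambda(P)=P(\id)-P(f)$.
Since $y(f)=z(f)=0$, we have
\begin{align}\label{eq:costs}
\Lambda(|t_{ij}|^p)=0,\qquad
\Lambda(|z|^p)=\|\xi-\xi'\|_p^p\le1,\qquad
\Lambda(|y|^p)=2n(2\omega)^p\le2^{p+1}n^{1-p/2}.
\end{align}
The energy
\[
P_0=|(1-\theta)t_{11}+\theta t_{22}|^p+|(1+\theta)t_{22}-\theta t_{11}|^p
\]
satisfies, for every $n$,
\[
\Lambda(P_0)=h(1-\theta)+h(-\theta)+4n-2(1+2n)=-\eta .
\]

\emph{Making the energy submodular.}
This step uses only the labels of the four points, so none of its choices depends on $n$.
For each $i,j$, the triple $(t_{ij},y,z)$ is a coordinate system on $V$.
All functions below are $C^2$ and homogeneous of degree $p$.
So it suffices to check the signs of their mixed derivatives on the compact set $\Sigma=\{|t_{11}|+|y|+|z|=1\}\subset V$.

Both $\partial_{a_1}\partial_{a_2}P_0$ and $\partial_{b_1}\partial_{b_2}P_0$ are equal to
\[
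J=p(p-1)\theta\Big[(1-\theta)\,|(1-\theta)t_{11}+\theta t_{22}|^{p-2}-(1+\theta)\,|(1+\theta)t_{22}-\theta t_{11}|^{p-2}\Big].
\]
At the two points of $\Sigma$ with $y=z=0$, we have $J=-2p(p-1)\theta^2<0$.
By compactness there are $M,c>0$ such that
\begin{align}\label{eq:J}
J-M(|y|+|z|)^{p-2}\le-c\qquad\text{on }\Sigma .
\end{align}
Fix $\delta>0$ with $27p^2\delta\le c$ and $5\delta\le\eta/2$.
Let $\beta$, with constant $K$, be given by Lemma~\ref{lem:beta} for $(M,\delta)$.
Let $\hat\beta$ be given by the same lemma for $(\hat M,\delta)$, where $\hat M$ is chosen below.
By Lemma~\ref{lem:examples}, the function
\[
P=P_0+\beta(y,z)+\sum_{i,j\in\{1,2\}}\big[\hat\beta(t_{ij},y)+\hat\beta(t_{ij},z)\big]
\]
is an energy.

The functionals $t_{ij},y,z$ have coefficients in $\{0,\pm1\}$.
By the chain rule and (\ref{eq:beta2}), a mixed derivative of any of the nine added terms equals its $ss$ contribution, up to an error of at most $3p^2\delta$ on $\Sigma$.
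The total error is at most $27p^2\delta\le c$.

Consider the pair $\{a_1,a_2\}$ or the pair $\{b_1,b_2\}$.
The coefficients of $y$ at its two points have product $-1$, and no $t_{ij}$ involves both points.
So the mixed derivative of $P$ is at most $J-M(|y|+|z|)^{p-2}+c$.
This is nonpositive by (\ref{eq:J}).

Now consider a pair $\{a_i,b_j\}$.
Among the four functionals $t_{kl}$, only $t_{ij}$ involves both points, and its coefficients have product $-1$. Hence
\[
\partial_{a_i}\partial_{b_j}P\le\partial_{a_i}\partial_{b_j}\big(P_0+\beta(y,z)\big)+c
-\hat M\big[(|t_{ij}|+|y|)^{p-2}+(|t_{ij}|+|z|)^{p-2}\big].
\]
The first term is bounded on $\Sigma$ and does not depend on $\hat M$.
The bracket has a positive minimum on $\Sigma$.
For large $\hat M$, these four derivatives are therefore nonpositive as well.
By Lemma~\ref{lem:topkis}, $P$ is submodular.

\emph{Evaluation.}
Use the upper bound in (\ref{eq:beta0}) for the coordinate functions and the lower bound for $f$.
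With (\ref{eq:costs}), this gives
\[
\Lambda(P)\le-\eta+5\delta\,\Lambda(|z|^p)+(3K+4\delta)\,\Lambda(|y|^p)
\le-\frac\eta2+(3K+4\delta)\,2^{p+1}n^{1-p/2}.
\]
Since $p>2$, the right side is negative for large $n$.
Then $P(f)>P(\id)$, and Theorem~\ref{thm:dual} gives $\Gs_p(f)>1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\begin{proof}
Put $\alpha=\max\{1,d^{1/p-1/2}\}$ and $\alpha'=\max\{1,d^{1/2-1/p}\}$.
Then $\|v\|_p\le\alpha\|v\|_2$ and $\|v\|_2\le\alpha'\|v\|_p$ on $\R^d$.
Let $P$ be a submodular energy on a finite set $X$.
Put $G(x)=\inner gx$ and $G'(x)=Zf(x)/\alpha$.
Since $f/\alpha$ is $1$-Lipschitz in $\ell_2$, Lemma~\ref{lem:gauss} gives
\[
c_p\,\alpha^{-p}P(f)=\E P(G')\le\E P(G).
\]
Let $W_n$ have rows $n^{-1/p}g^1,\dots,n^{-1/p}g^n$, where the $g^k$ are independent copies of $g$. By (E2),
\[
\frac1n\sum_{k=1}^nP\big(\inner{g^k}{\cdot}\big)\le\|W_n\|_p^p\,P(\id).
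\]
By the law of large numbers, almost surely the left side tends to $\E P(G)$, and $\|W_nv\|_p^p\to c_p\|v\|_2^p$ for all rational $v$.
These functions of $v$ are convex, so the convergence is uniform on bounded sets.
Thus $\E P(G)\le c_p(\alpha')^pP(\id)$.

It follows that $P(f)\le(\alpha\alpha')^pP(\id)$ for every $X$ and every submodular energy $P$.
Theorem~\ref{thm:dual} gives $\Gs_p(f)\le\alpha\alpha'=d^{|1/p-1/2|}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:l1}}\label{app:l1}
\begin{proof}
Let $d\ge126$, $r=\lceil d/14\rceil$ and $k=2r+1$, so that $k\le d/7+3\le d/6$.
The Gilbert--Varshamov bound \cite{macwilliams} gives a binary linear code of length $d$, minimum distance at least $d/4$, and dimension at least $(1-H_2(1/4))d>d/6$.
Here $H_2$ is the binary entropy.
Let $X\subset\{0,1\}^d$ be a subcode of dimension $k$, and identify it linearly with $\mathbb F_2^k$.

\emph{The energy.}
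Let $\mathcal C$ be the space of polynomial functions of degree at most $r$ on $\mathbb F_2^k$.
For $S\subset X$, let $\mathrm{rk}(S)$ be the dimension of the restriction of $\mathcal C$ to $S$.
This is the rank function of a matroid, and $\mathrm{rk}(X)=\sum_{j\le r}\binom{2r+1}j=4^r$.
Hence
\[
\nu(S)=\mathrm{rk}(S)+\mathrm{rk}(X\setminus S)-4^r
\]
is a nonnegative submodular set function, with $\nu(S)=\nu(X\setminus S)$ and $\nu(\emptyset)=0$.
Consider its Lov\'asz extension
\[
P(u)=\int_\R\nu(\{u>t\})\,dt .
\]
It is convex because $\nu$ is submodular \cite{lovasz}.
It is also even and positively homogeneous, and satisfies (E1).
So $P$ is a seminorm, and (E2) for $p=1$ follows from the triangle inequality.
The level sets of $u\vee v$ and $u\wedge v$ are the unions and intersections of those of $u$ and $v$.
Therefore $P$ is a submodular energy.

\emph{The coordinates have small energy.}
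Each $x_i$ is an $\mathbb F_2$-linear functional on $X$.
If it is not zero, its two level sets are affine hyperplanes, each of rank
\[
\sum_{j\le r}\binom{2r}j=\frac12\Big(4^r+\binom{2r}r\Big).
\]
Hence $P(\id)\le d\binom{2r}r\le d\,4^r/\sqrt{\pi r}$.

\emph{A set with large energy.}
Let $A\subset X$ be a basis of the matroid.
Then $|A|=4^r$, and restriction from $\mathcal C$ to $\mathbb F_2^A$ is a bijection.
Put $B=X\setminus A$.
The product of two elements of $\mathcal C$ has degree at most $2r<k$, so its sum over $X$ is zero.
Thus, if an element of $\mathcal C$ vanishes on $B$, its restriction to $A$ is orthogonal to all of $\mathbb F_2^A$, and the element is zero.
This shows that $\mathrm{rk}(B)=4^r$, and so $\nu(A)=4^r$.

\emph{Evaluation.}
Suppose that $u\ge\rho$ on $A$ and $u\le-\rho$ on $B$, with $\rho>0$.
Then $\{u>t\}=A$ for $|t|<\rho$, so $P(u)\ge2\rho\,4^r$.
For a network of bound at most one, Theorem~\ref{thm:dual} now gives
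\[
\rho\le\frac d{2\sqrt{\pi r}}\le\frac12\sqrt{\frac{14d}\pi}\le1.1\sqrt d .
\]
The $1$-Lipschitz function $f(x)=\min\{d/4,\ \min_{y\in B}\|x-y\|_1\}$ equals $d/4$ on $A$ and zero on $B$. Hence
\[
\Gs_1(f)\ge\frac{P(f)}{P(\id)}\ge\frac{\sqrt{\pi r}}4\ge\frac{\sqrt d}{12}.
\]
For $d<126$, the function $f(x)=x_1$ has $\Gs_1(f)=1\ge\sqrt d/12$.
The upper bound is Theorem~\ref{thm:upper}.
\end{proof}

\end{document}
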